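# The Exact Optimality Gap of Strategic Data Selection in Probable Event Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the accuracy of strategic data selection (SDS), the random greedy thinning that Li uses to reduce the data embedded in a probable event constrained program. With $u$ uncertain parameters and separation $2\eta$, SDS keeps on the order of $\eta^{-u}$ data points, and its known error bound is $O(\eta)$. Suppose that the binding scenarios lie on boundary faces of codimension $k$. A random subsample of the same size then has an optimality gap of order $\eta^{2u/(u+k)}$. We prove that the gap of SDS has exact order $(\eta^u/\log(1/\eta))^{2/(u+1)}$ for $k=1$ and $\eta^{2(u-k+1)/(u-k+2)}$ for $2\le k\le u-1$. Thus SDS gains a logarithmic factor on a smooth boundary and a polynomial factor on an edge, although it consults neither the boundary nor the constraints. For fully supported problems we also obtain the limit law of the solution. No convexity is assumed.

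## 1. Introduction

### 1.1. Background and motivation

Probable event constrained optimization (PECO) [7] imposes the constraints at every point of the set $\Xi_\alpha\subset\mathbb R^u$ of probable outcomes:
$$\textbf{PECO:}\qquad \min_{x\in X} f(x)\quad\text{s.t.}\quad g(x,y)\le0,\ \ \forall y\in\Xi_\alpha .$$
Here $X\subset\mathbb R^n$ is compact, and $f$ and $g=(g_1,\dots,g_m)$ are $C^2$. The data-embedded approximation DeDA($S$) replaces $\Xi_\alpha$ by a finite subset $S$. We write $x^*$ and $x_S$ for global minimizers of the two problems, and set $\operatorname{gap}(S)=f(x^*)-f(x_S)$. To keep $S$ small, Li thins the data as follows.

**Definition 1.1 (on SDS [7, Algorithm 4.1]).** Given $z$ probable data points, repeatedly select one uniformly among those at distance at least $2\eta$ from all earlier selections, until none remains. The selected set is $\mathcal D^\eta_\alpha$ and its size is $z_\eta$.

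The size of DeDA($S$) depends on $S$ only through its cardinality. This raises a basic question: *is SDS more accurate than keeping $z_\eta$ data points at random?* Even coverage does not settle it. The gap is decided in boundary layers much thinner than $\eta$, and a covering property says nothing about such layers.

### 1.2. The main result

**Assumption 1.** *The set $\Xi_\alpha$ is compact, $u\ge2$, and $\Xi_\alpha$ is described by finitely many $C^2$ inequalities $b_l\ge0$ whose active gradients are linearly independent at every point. The $z$ data points are i.i.d. with a positive Lipschitz density on $\Xi_\alpha$.*

A *face of codimension $k$* consists of the points at which a given set of $k$ inequalities, and no other, is active. Faces with $k\ge2$ arise when a level surface of the density meets physical bounds on the parameters.

**Assumption 2.** *The minimizer $x^*$ is unique and interior to $X$. Exactly $q\ge1$ pairs $(l_i,y_i)$ satisfy $g_{l_i}(x^*,y_i)=0$, and the $y_i$ are distinct. With $D_i=-g_{l_i}(x^*,\cdot)$, the following hold.*

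1. *The point $y_i$ lies on a face of codimension $k_i\in\{1,\dots,u-1\}$. The gradient $\nabla D_i(y_i)$ is a combination of the active $\nabla b_l$ with positive coefficients. The restriction of $D_i$ to the face has a positive definite Hessian at $y_i$.*
2. *The matrix $\mathbf J$ with rows $\nabla_xg_{l_i}(x^*,y_i)$ has rank $q$, and $\nabla f(x^*)+\mathbf J^{\rm T}\mu=0$ with $\mu>0$. The Hessian of $f+\sum_i\mu_ig_{l_i}(\cdot,y_i)$ at $x^*$ is positive definite on $\ker\mathbf J$.*

The case $q=n$ corresponds to the nondegeneracy assumed in [7, Theorem 4.3]. Define
$$\delta_1=\Big(\frac{\eta^u}{\log(1/\eta)}\Big)^{\frac2{u+1}},\qquad \delta_k=\eta^{\frac{2(u-k+1)}{u-k+2}}\quad(2\le k\le u-1).$$
We write $V\asymp_P\delta$ when $V/\delta$ and $\delta/V$ are both bounded in probability.

**Theorem 1.2 (on the optimality gap of SDS).** *Under Assumptions 1 and 2, let $\eta\to0$ with $z\delta_{k_i}^u\to\infty$ for every $i$. This holds, for example, if $z\ge\eta^{-2u}$. Put $k=\max_ik_i$.*

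1. *$\operatorname{gap}(\mathcal D_\alpha^\eta)\asymp_P\delta_k$.*
2. *If $q=n$, then in distribution*
$$\frac{x_{\mathcal D^\eta_\alpha}-x^*}{\delta_k}\to\mathbf J^{-1}W,\qquad \frac{\operatorname{gap}(\mathcal D^\eta_\alpha)}{\delta_k}\to\mu^{\rm T}W .$$
*The $W_i$ are independent. If $k_i<k$ then $W_i=0$, and otherwise $\mathbb P[W_i>t]=\exp(-c_it^{(u-k+2)/2})$. The constants $c_i\in(0,\infty)$ do not depend on the density of the data.*
3. *If $S$ consists of $z_\eta$ data points chosen uniformly at random, then $\operatorname{gap}(S)\asymp_P\eta^{2u/(u+k)}$.*

The ratio of the two gaps therefore has order
$$(\log(1/\eta))^{-\frac2{u+1}}\quad(k=1),\qquad \eta^{\frac{2(k-1)(u-k)}{(u+k)(u-k+2)}}\quad(2\le k\le u-1).$$

### 1.3. Related work

Strategic sampling of scenarios was proposed by Hu and Li [5]. The accuracy result available for SDS is the conditional $O(\eta)$ bound of [7, Theorem 4.3]. The sequel [8] studies randomly selected data.

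For i.i.d. scenarios, feasibility is treated in [3]. The objective value is treated in [9, 16], whose Lipschitz bounds give order $z_\eta^{-1/u}$ for convex instances of our setting. Part 3 of Theorem 1.2 is an elementary cap computation, and its exponent $2/(u+1)$ for $k=1$ is familiar from random polytopes [12]. Still [14] showed that discretization errors in semi-infinite programming improve from linear to quadratic in the mesh size when the grid includes boundary points consistently. SDS almost surely selects no boundary point.

SDS is an instance of random sequential adsorption. Penrose [10] proved a law of large numbers for this process at saturation. Schreiber, Penrose and Yukich [13] proved exponential stabilization and Gaussian limits, and Proposition 2.4 adapts their percolation strategy. These results concern macroscopic counts, which do not detect the layers relevant here. The effect of walls on the total count was simulated in [4].

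Pomeau [11] and Swendsen [15] argued heuristically that the late stage of the process in the bulk consists of isolated small holes with uniformly spread sizes. We borrow this picture and prove the version needed at a boundary face. The averaging in Proposition 3.1 is in the spirit of Wegner's estimate [17].

### 1.4. Contributions

First, we find the exact order of the error of SDS, and its limit law when $q=n$. Second, we show that SDS is asymptotically more accurate than i.i.d. scenario sampling with the same number of constraints. Third, we prove the boundary law behind this gain (Theorem 3.4). The expected number of selected points within distance $s$ of a face is of order $s\log(1/s)$ in codimension one and of order $s$ in every codimension $2\le k\le u-1$, while the volume of that region is of order $s^k$.

## 2. The Local Model: SDS in a Cone

After magnification by $1/(2\eta)$, a neighborhood of a face looks like a cone. This section sets up the selection process there.

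### 2.1. Terminology

Fix $1\le k\le u-1$, put $j=u-k$, and take linearly independent unit vectors $\mathbf n_1,\dots,\mathbf n_k$. Let
$$\ell_i(y)=\langle\mathbf n_i,y\rangle,\qquad \ell=(\ell_1,\dots,\ell_k),\qquad K=\{\ell\ge0\},\qquad F=\ker\ell .$$
Let $\pi$ be the orthogonal projection onto $F\cong\mathbb R^j$, and let $\iota\in F^\perp$ satisfy $\ell_i(\iota)=1$ for all $i$. We write $B(y,R)$ for a ball, $B_R=B(0,R)$, and $|\cdot|$ for volume. The positive constants $c,C,\gamma$ may change from line to line.

Take a unit Poisson process on $\mathbb R^u\times(0,\infty)$, whose last coordinate is time. Its points over $K$ form the *input*. An input point is *accepted* if no earlier accepted point lies at distance less than $1$. This is well defined, because almost surely there is no infinite chain of input points with decreasing times and steps shorter than $1$. Let $S_t$ be the set of points accepted before time $t$.

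**Definition 2.1 (on key terminologies).**

- The **constraints** of a point set $Y$ are the walls $\ell_i$ and the functions $c_p(y)=|y-p|-1$, $p\in Y$. Their minimum is $\varphi_Y$, and $\varphi_t=\varphi_{S_t}$.
- A point $y$ is **available** at time $t$ if $\varphi_t(y)\ge0$. The **clearance** of a point $y$ accepted at time $t$ is $\varphi_t(y)$.
- For small $\varepsilon\ge0$, a set $I$ of at most $u+2$ constraints is **$\varepsilon$-critical at $y$** if $|c(y)|\le\varepsilon$ for all $c\in I$ and $\operatorname{conv}\{\nabla c(y):c\in I\}$ contains a vector of norm at most $\varepsilon$.
- A pair $\{c_p,c\}$ with $c\ne c_p$ and $|c(p)|\le\varepsilon$ is an **$\varepsilon$-contact**.
- $Y$ is **$\varepsilon$-degenerate** if it has two different sets of constraints, each of which is an $\varepsilon$-contact or is $\varepsilon$-critical at some point.

Acceptances occur at unit rate in the available set. Let $\Omega$ be an event determined at time $\tau$, and let $h\le1\le R$. The expected number, on $\Omega$, of acceptances in $B_R$ during $(\tau,t)$ with clearance at most $h$ is then
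$$\mathbb E\Big[1_\Omega\int_\tau^t|\{y\in B_R:0\le\varphi_{t'}(y)\le h\}|\,dt'\Big]\le CR^uth\,\mathbb P[\Omega].\tag{2.1}$$

### 2.2. Geometry of small holes

Let $\Omega(\theta,t,R)$ be the event that some tuple of at most $2u+4$ distinct Poisson points of $B_R\times(0,t)$ has positions within distance $\theta$ of a $0$-degenerate tuple.

**Proposition 2.2 (on coincidences).** *There are $c_0>0$ and $C_0\ge1$ such that the following hold for $t,R\ge2$, small $\varepsilon$, and $\theta\le1$.*

1. *The input before time $t$ has an $\varepsilon$-critical set at some point of a given unit cube with probability at most $Ct^{u+2}\varepsilon^{c_0}$.*
2. *If the input in $B_R\times(0,t)$ is $\varepsilon$-degenerate, then $\Omega(R^{C_0}\varepsilon^{c_0},t,R)$ occurs.*
3. *$\mathbb P[\Omega(\theta,t,R)]\le(tR)^{C_0}\theta^2$. The probability that this event occurs and the points of $B_R\times(0,t)$ also have an $h$-contact is at most $(tR)^{C_0}\theta h$.*

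**Proposition 2.3 (on shallow holes).** *Let $\varepsilon$ be small, let $\varphi_Y(y)\ge0$, and let $\varphi_Y\le\varepsilon^{10}$ on $B(y,5)$. Then some set $I$ is $\varepsilon$-critical at $y$. If $Y\cap B(y,6)$ is not $\varepsilon$-degenerate, then also:*

1. *The set $\{\varphi_Y\ge-\varepsilon^{10}\}\cap B(y,4)$ lies in $B(y,C\varepsilon^2)$.*
2. *$I$ has $u+1$ elements. At some $w\in B(y,C\varepsilon^2)$ they have a common value $\delta\in[0,\varepsilon^{10}]$ and all other constraints exceed $\varepsilon$. The convex hull of their gradients at $w$ contains $B_\varepsilon$.*

The proofs are in Appendices A.1 and A.2.

### 2.3. Saturation and locality

Let $N$ exceed twice the largest size of a $1$-separated set in a ball of radius $7$. Let $M$ be a large constant depending only on the cone. The *ladder* with bottom $\tau$ is
$$t_0=\tau,\qquad \varepsilon_i=t_i^{-M},\qquad t_{i+1}=\varepsilon_i^{-20u}\qquad(0\le i<N).$$
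Its top is $T=t_N$. Thus $\tau=T^{\gamma_0}$ for a constant $\gamma_0>0$, and $\varepsilon_i^{10}\ge T^{-1/(2u)}$.

A region is *covered* if, for each $i<N$, every ball of radius $\varepsilon_i^{10}/2$ that is centered in the region and contained in $K+\iota/T$ receives an input point during $[t_i,t_{i+1})$. Each such ball receives at least $c\,t_{i+1}^{1/2}$ points on average. By a union bound over a grid, a region of diameter at most $\tau$ is covered with probability at least $1-e^{-\tau}$ for large $\tau$. If $B(y,5)$ is covered, then
$$\text{no acceptance in }B(y,7)\text{ during }[t_i,t_{i+1})\ \Longrightarrow\ \varphi_{t_i}\le\varepsilon_i^{10}\text{ on }B(y,5).\tag{2.2}$$
Otherwise an available ball would receive a point, and that point would be accepted or blocked by a new acceptance. By the choice of $N$, for any two points $y$ there is a common $i$ for which the premise of (2.2) holds.

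A set $S$ of timed points is *consistent* in a region if its points over that region are exactly the input points there that have no earlier point of $S$ at distance less than $1$. Put
$$W_R=\{y:\ |1+\ell_i(y)|\le R\text{ for all }i,\ \ |\pi y|_\infty\le R\}.$$

**Proposition 2.4 (on saturation and locality).**

1. *For large $T$, each unit cube $Q$ has a bad event of probability at most $T^{-\gamma_0}$, determined by the input within distance $8$ of $Q$. Outside this event, no set consistent within distance $8$ of $Q$ leaves a point of $Q$ available at time $T$.*
2. *With probability at least $1-Ce^{-cL}$, all sets consistent in $B_{2L}$ agree over $B_L$.*

*Part 1 also holds with $K\cap W_R$ in place of $K$, uniformly for large $R$. For some $\zeta_0>0$, part 2 holds uniformly for Poisson inputs whose intensity in $B_{2L}$ lies between $\frac12 1_{K+\zeta_0\iota}$ and $1_K$.*

The proof is in Appendix A.3.

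## 3. The Boundary Law of SDS

### 3.1. Small clearances

A point accepted late falls into a tiny hole, so its position is almost determined by earlier points. Such points could conceivably create further tiny holes with abnormally high probability. The next proposition limits this effect.

For $\tau$ large and $A\ge2$, put $L=(\log\tau)^3$. Let $X_h$ count the acceptances in $B_L$ before time $\tau^A$ with clearance at most $h$.

**Proposition 3.1 (on the propagation of small clearances).** *There is $C_1$, independent of $A$, such that for $\tau\ge\tau_0(A)$, $h\le1$ and $\theta\le1/\tau$,*
$$\mathbb E X_h\le\tau^{C_1}h,\qquad \mathbb E[X_h1_{\Omega(\theta,\tau,L)}]\le(\tau^{C_1}\theta+\tau^{-A})h .$$

For the ladder with bottom $\tau$, let $\mathcal E$ be the event that the input in $B_L\times(0,t_i)$ is $\varepsilon_i$-degenerate for some $i<N$.

**Corollary 3.2 (on degeneracy and clustering).**

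1. *For $\tau\ge\tau_0(A)$ and $h\le1$, we have $\mathbb E[X_h1_{\mathcal E}]\le h/\tau$.*
2. *As $h\to0$, the ball $B_{C\log^2(1/h)}$ ever contains an acceptance of clearance at most $h$ with probability at most $h^{1-o(1)}$. It ever contains two with probability at most $h^{1+\gamma}$.*

The proofs are in Appendices B.1 and B.2.

### 3.2. The intensity near a face

For $B\subset\mathbb R_+^k$ and $J\subset(0,\infty)$, let $\nu(B\times J)$ be the expected number of acceptances $(y,t)$ with $\ell(y)\in B$, $\pi y\in[0,1]^j$ and $t\in J$. We write $|\nu-G|$ for the total variation measure of $\nu-G$.

**Proposition 3.3 (on approximate scale invariance).** *For large $T$ there is a measure $G_T$ with*
$$G_T(\lambda B\times\lambda^{-u}J)=\lambda G_T(B\times J),\qquad G_T(\mathbb R_+^k\times[t,\infty))\le CT^{j+1}t^{-1/u}\tag{3.1}$$
*and the following property. For fixed $A$, $T\ge T_0(A)$, $s\le1/T$ and $T^{2u(u+3)}\le t\le T^A$,*
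$$|\nu-G_T|([0,s]^k\times[t,2t])\le CsT^{-\gamma_0}.\tag{3.2}$$
*If $k=1$, there is $\kappa_T$ such that $G_T(B\times[w,2w])\to\kappa_T|B|$ as $w\to0$, for every bounded Borel set $B$.*

Put $\omega(s)=s\log(1/s)$ if $k=1$, and $\omega(s)=s$ if $k\ge2$.

**Theorem 3.4 (on the boundary law).** *There is a measure $\Gamma$ on $\mathbb R^k_+$ with $\Gamma(\lambda B)=\lambda\Gamma(B)$ and $0<\Gamma([0,1]^k)<\infty$ such that, for every bounded Borel set $B$,*
$$\frac{\nu(sB\times(0,t_s))}{\omega(s)}\to\Gamma(B)\qquad\text{whenever }s\to0\text{ and }t_ss^u\to\infty .$$
*The value $t_s=\infty$ is allowed.*

The proofs are in Appendices B.3 and B.4.

### 3.3. Discussion

The exponent has a simple interpretation. A hole of width at most $s$ at the face requires a single coincidence, namely that $j+1$ spheres nearly meet on $F$. This has probability of order $s$, whatever the codimension. SDS eventually fills an isolated hole, however small its volume.

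A hole of width $\delta>s$ is filled within distance $s$ of the face with probability about $(s/\delta)^k$. The integral $\int_s^1(s/\delta)^k\,d\delta$ has order $\omega(s)$.

## 4. From the Boundary Law to the Optimality Gap

Fix small disjoint neighborhoods $U_i$ of the binding scenarios. Let $\Delta_i(S)=\min_{S\cap U_i}D_i$ and $\Delta=(\Delta_1,\dots,\Delta_q)$.

**Proposition 4.1 (on the slacks of the selected set).** *Under the hypotheses of Theorem 1.2, the variables $\Delta_i(\mathcal D^\eta_\alpha)/\delta_{k_i}$ converge jointly in distribution to independent variables with tails $\exp(-c_it^{(u-k_i+2)/2})$. The constants $c_i\in(0,\infty)$ do not depend on the density of the data.*

**Proposition 4.2 (on the sensitivity of DeDA).** *If finite sets $S\subset\Xi_\alpha$ tend to $\Xi_\alpha$ in Hausdorff distance, then eventually $c|\Delta|\le\operatorname{gap}(S)\le C|\Delta|$. If $q=n$, then*
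$$x_S-x^*=\mathbf J^{-1}\Delta+o(|\Delta|),\qquad\operatorname{gap}(S)=\mu^{\rm T}\Delta+o(|\Delta|).$$

Proposition 4.2 is a standard perturbation argument. Both propositions and Theorem 1.2 are proved in Appendix C.

## 5. Application

Consider sizing a reserve against three renewable forecast errors: minimize $x$ subject to $y_1+y_2+y_3\le x$ on $\Xi_\alpha$. For isotropic Gaussian errors, take $\Xi_\alpha$ to be the unit ball. Then $k=1$.

Now suppose a capacity limit truncates the first error, so that $\Xi_\alpha=\{|y|\le1,\ y_1\le1/2\}$. The binding scenario becomes $(1/2,\sqrt{3/8},\sqrt{3/8})$. Both inequalities are active there with positive multipliers, so $k=2$. Theorem 1.2 gives the following orders.

| Binding scenario | Upper bound of [7] | Random subsample | SDS |
|---|---|---|---|
| smooth boundary | $z_\eta^{-1/3}$ | $z_\eta^{-1/2}$ | $(z_\eta\log z_\eta)^{-1/2}$ |
| edge | $z_\eta^{-1/3}$ | $z_\eta^{-2/5}$ | $z_\eta^{-4/9}$ |

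## 6. Conclusion

Besides spreading the data, SDS concentrates them near the faces of the probable set. For nondegenerate problems this makes it asymptotically more accurate than random subsampling with the same number of constraints.

The gain uses a data set much larger than the selected set. We have also taken the identification of probable data to be exact, and the constants $c_i$ are not obtained in closed form.

## Appendix A. Proofs in Section 2

### A.1. Proof of Proposition 2.2

We use two standard facts.

- *Łojasiewicz's inequality* [2, §2.6]. Let $f_1,f_2$ be continuous semialgebraic functions on a closed semialgebraic set, and let $f_2$ vanish wherever $f_1$ does. Then $|f_2(x)|^p\le C(1+|x|)^p|f_1(x)|$ for some $p$, provided $f_2$ is bounded.
- *Covering numbers* [18, Ch. 5]. The part of a fixed semialgebraic set of dimension $d$ inside a ball of radius $R$ can be covered by $C(R/\theta)^d$ balls of radius $\theta\le R$.

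Regard tuples of a given length as points of $\mathbb R^D$. We first show that those with a $0$-critical set have dimension at most $D-1$, and that the $0$-degenerate ones have dimension at most $D-2$.

Let $I$ be $0$-critical at $y$, with convex weights $\lambda$. Since the $\mathbf n_i$ are independent, $\sum_p\lambda_p>0$. The strictly convex quadratic
$$w\mapsto\sum_p\lambda_p\frac{|w-p|^2-1}{2}+\sum_i\lambda_i\ell_i(w)\tag{A.1}$$
vanishes at $y$ together with its gradient. Hence $y$ is the only common zero of the constraints in $I$, and it is a semialgebraic function of their centers.

Take a smooth stratum on which $I$ remains critical and $y$ is $C^1$. Differentiating the equations $c(y)=0$ along the stratum and summing with weights $\lambda$ shows that the nonzero vector $(\lambda_p(y-p))_p$ is normal to the stratum. This gives the first dimension bound. Likewise, a contact $\{c_p,c_{p'}\}$ gives a normal with components $p-p'$ and $p'-p$. A contact $\{c_p,\ell_i\}$ gives a normal with the single component $\mathbf n_i$.

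Suppose that a stratum of dimension $D-1$ carries two different such sets. Their normals are then parallel. We examine the cases.

- Two different contacts never have parallel normals.
- A critical set and a contact $\{c_p,c_{p'}\}$ would give $y-p=-(y-p')$. Then $|p-p'|=2$, a contradiction.
- A critical set and a contact $\{c_p,\ell_i\}$ would put all the sphere weight on $p$, with $y-p$ parallel to $\mathbf n_i$. Independence forces $\lambda_i>0$. Then $\ell_i(y)=0$ and $|\ell_i(p)|=1$, a contradiction.
- Two critical sets at points $y\ne y'$ would give $y'-p=-(y-p)$ for all centers of positive weight. Both $y-y'$ and $y'-y$ would then be nonnegative combinations of the $\mathbf n_i$, which is impossible.

The only remaining case is two different critical sets at the same point. Then, for one of the two sets $I$, some constraint $c\notin I$ vanishes at its critical point. If $c=c_{p'}$, move $p'$ in a fixed direction. If $c$ is a wall, translate all points parallel to the other walls and transversally to this one. Either motion keeps $I$ critical, and $c$ vanishes at the critical point at most twice along the motion. So this case has dimension at most $D-2$, which proves the second bound.

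Now apply Łojasiewicz's inequality on the closed set of tuples, witnessing points and values of $\varepsilon$. Take $f_1=\varepsilon$, and let $f_2$ be the distance to the $0$-degenerate tuples, truncated at $1$. This gives part 2.

For part 1, translate along the walls that occur in the critical set, which brings the cube into a bounded region. The same inequality places the tuple within $C\varepsilon^{c_0}$ of a set of dimension at most $D-1$. The covering bound and the multivariate Mecke formula [6, Ch. 4] give part 1.

For part 3, add the points of the contact to the tuple if necessary. The relevant tuples are covered by $C(R/\theta)^{D-2}$ balls of radius $2\theta$. Each ball has volume $C\theta^D$ and meets the $h$-contact tuples in volume at most $C\theta^{D-1}h$. The Mecke formula completes the proof. ∎

### A.2. Proof of Proposition 2.3

Let $y'\in B(y,4)$ satisfy $\varphi_Y(y')\ge-\varepsilon^{10}$. Maximize $\varphi_Y(w)-|w-y'|^2$ over $B(y',1)$. The maximizer $w$ satisfies $|w-y'|^2\le2\varepsilon^{10}$, and $2(w-y')$ lies in the convex hull of the active gradients. By Carathéodory's theorem, some set of at most $u+1$ constraints is therefore $\varepsilon^4$-critical at $y'$. Taking $y'=y$ gives $I$.

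Assume now that there is no degeneracy. Then every such $y'$ gives the same set $I$. Form (A.1) with the weights at $y$. Its Hessian is at least $c$ times the identity, its gradient at $y$ is $O(\varepsilon^4)$, and its values at $y$ and $y'$ are $O(\varepsilon^4)$. Hence $|y-y'|\le C\varepsilon^2$, which is part 1.

Let $w$ maximize $\varphi_Y$ on $B(y,4)$, and put $\delta=\varphi_Y(w)$. By part 1, $w$ is an interior maximizer. Hence at most $u+1$ constraints active at $w$ have $0$ in the convex hull of their gradients, and they must form $I$. By nondegeneracy, all other constraints exceed $\varepsilon$ at $w$, and no proper subset of $I$ is $\varepsilon$-critical.

Suppose $I$ had at most $u$ elements. Then some unit vector $v$ would satisfy $\langle v,\nabla c(w)\rangle\ge0$ for all $c\in I$. The constraints are convex and $1$-Lipschitz, so $\varphi_Y(w+\varepsilon v/2)\ge0$, contradicting part 1. Thus the gradients are the vertices of a simplex that contains $0$ and whose facets avoid $B_\varepsilon$. ∎

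### A.3. Proof of Proposition 2.4

Use the ladder with top $T$. Call $Q$ bad if its $5$-neighborhood is not covered, or if for some $i<N$ the input before $t_i$ has an $\varepsilon_i$-critical set at a point of $Q$. For large $M$, Proposition 2.2(1) bounds the probability by
$$e^{-\tau}+C\sum_it_i^{u+2-Mc_0}\le1/\tau .$$
If some $y\in Q$ is available at time $T$, then (2.2) and Proposition 2.3 show that $Q$ is bad. This proves part 1.

The parallelepiped $K\cap W_R$ is locally a translate of one of finitely many cones with independent normals, so the same proof applies to it. For fixed $T$, the proof also applies to the thinned inputs, with $\zeta_0=1/T$.

If two consistent sets disagree at a point, they disagree at an earlier point within distance $1$. A disagreement over $B_L$ therefore starts a chain of disagreements with decreasing times that leaves $B_{2L}$. Fix a large $T$, and stop the chain at a constant distance from the boundary of $B_{2L}$. Either its part after time $T$ or its part before time $T$ has diameter at least $L/3$.

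In the first case, each point of that part is available at time $T$ for one of the two sets. Hence there is a self-avoiding path of at least $cL$ bad cubes. Badness has finite range of dependence and small probability, so counting paths bounds this case by $Ce^{-cL}$.

In the second case, there is a chain of $p=\lfloor L/3\rfloor$ input points with decreasing times below $T$. The expected number of such chains is at most $CL^u(CT)^p/p!$. This proves part 2. ∎

## Appendix B. Proofs in Section 3

### B.1. Proof of Proposition 3.1

*Step 1: a measure-preserving flow.* Run the process in $K\cap W_R$, keeping the definition of $\varphi$ from Section 2. Give the pair (Poisson process, $R$) the measure $\mathbf Q=\mathbb P\otimes dR/R$. For $a\ge0$, let $\Phi_a$ act by
$$y\mapsto e^{-a}(y+\iota)-\iota,\qquad t\mapsto e^{ua}t,\qquad R\mapsto e^{-a}R .$$
This map preserves $\mathbf Q$, takes $W_R$ to $W_{e^{-a}R}$, and multiplies $1+\varphi_Y$ by $e^{-a}$. Call $\log(1+\text{clearance})$ the *log-clearance*.

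Suppose that all acceptances up to some time have log-clearance at least $a$. Then, up to the corresponding time, the image process accepts exactly their images. Indeed, these images lie in the new container and are $1$-separated. Every other point remains outside the container or remains blocked.

*Step 2: the inductive claim.* Let $n_0$ be a constant, chosen in Step 4. For $i\le n_0$ put
$$\tau_i=2^i\tau,\qquad T_i=2^i\tau^A,\qquad\beta=\tau^{3C_0+2}\theta .$$
For the second inequality of the proposition, let $\Omega_i=\Omega(L^{2i}\theta,\tau_i,2^iL)$. For the first, let $\Omega_i$ be the sure event and take $\theta=1/\tau$. Put
$$\widehat\Omega_i=\Omega_i\times[2^{-i}L^2,2L^2].$$
Then $\Omega_i$ is determined at time $\tau_i$, and $\Phi_a\widehat\Omega_i\subset\widehat\Omega_{i+1}$ for $a\le\theta$ and large $\tau$.

The *$i$-rank* of an acceptance is the number of acceptances after time $\tau_i$, up to and including it. Let $\chi_{i,n}$ be the minimum of $\theta$ and the log-clearances of all acceptances before $T_i$ with $i$-rank at most $n$. We claim that, for a constant $C_2$,
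$$\mathbf Q[\widehat\Omega_i,\ \chi_{i,n}\le h]\le L^{C_2(n+1)}\beta h\qquad(h>0,\ i+n\le n_0).\tag{B.1}$$

For $h\ge\theta$, this follows from $\mathbb P[\Omega_i]\le\beta\theta$. For $n=0$ and $h<\theta$, the event requires a $2h$-contact before time $\tau_i$. Proposition 2.2(3) supplies both bounds. When $\Omega_i$ is the sure event, a direct count of contacts does.

*Step 3: the inductive step.* Condition on the past at the acceptance of $i$-rank $n$, assumed to occur before $T_i$. If $n=0$, condition at time $\tau_i$. Let $Y$ be the accepted set at that moment, and put
$$V_Y(b)=|\{y\in W_R:1+\varphi_Y(y)\ge e^b\}|,\qquad b\in\mathbb R .$$
Let $P_h$ be the conditional probability that the next acceptance occurs before $T_i$ and has log-clearance at most $h$. Then
$$P_h\le(V_Y(0)-V_Y(h))\min\Big\{T_i,\frac1{V_Y(0)}\Big\}\le2\log\frac{V_Y(0)+1/T_i}{V_Y(h)+1/T_i}.\tag{B.2}$$
It suffices to bound the $\mathbf Q$-integral of $P_h$ over $\widehat\Omega_i$.

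On $\{\chi_{i,n}\le1/T_i\}$, use $P_h\le CL^{2u}T_ih$. By (B.1), this part contributes at most $CL^{2u}L^{C_2(n+1)}\beta h$.

Divide the rest into $O(A\log\tau)$ sets of the form $\{m<\chi_{i,n}\le2m\}$. Let $0\le a\le m$. By Step 1, $\Phi_a$ maps such a set into
$$E_m=\widehat\Omega_{i+1}\cap\{\chi_{i+1,n}\le2m\},$$
because log-clearances decrease by $a$, and the $(i+1)$-rank of an image is at most the original $i$-rank.

The set $Y'=\Phi_aY$ is one of the at most $CL^{2u}$ states through which the image process passes. Moreover $V_Y(b)=e^{ua}V_{Y'}(b-a)$. Put
$$\psi_{Y'}(b)=\log\Big(V_{Y'}(b)+\frac1{2T_i}\Big).$$
This function is nonincreasing, and its total decrease is at most $L$ for large $\tau$. Since $e^{ua}\le2$, the right side of (B.2) is at most $2(\psi_{Y'}(-a)-\psi_{Y'}(h-a))$.

Change variables by $\Phi_a$ and average over $a\in[0,m]$. The contribution of the set is at most
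$$\frac2m\int_{E_m}\sum_{Y'}\int_0^m\big(\psi_{Y'}(-a)-\psi_{Y'}(h-a)\big)\,da\,d\mathbf Q\le CL^{2u+1}\,\frac hm\,\mathbf Q[E_m].$$
Here we used that the integral of $\psi(b)-\psi(b+h)$ over $\mathbb R$ equals $h$ times the total decrease of $\psi$. By (B.1) for $(i+1,n)$, we have $\mathbf Q[E_m]\le2L^{C_2(n+1)}\beta m$. Summing over the sets proves (B.1) for $(i,n+1)$.

*Step 4: removing the restrictions.* If there are $n_0$ acceptances after time $\tau$, then there are $cn_0$ mutually distant cubes that are bad for time $\tau$. By Proposition 2.4(1), this has probability at most $(CL^{2u}\tau^{-\gamma_0})^{cn_0}$. Choose $n_0=n_0(A)$ so that this is at most $\tau^{-3A}$. Apply (2.1) from the time of the $n_0$-th such acceptance. It shows that acceptances of higher rank contribute at most $CL^{2u}\tau^{-2A}h$.

By (B.1) with $i=0$, there is $R\in[L^2,2L^2]$ for which the acceptances of rank at most $n_0$ contribute at most $\tau\beta h$ to $\mathbb E[X_h1_{\Omega_0}]$.

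Finally, return to the cone. Acceptances before time $\tau$ are bounded by the contact estimate of Step 2. For later ones, Proposition 2.4(2) shows that the integrands in (2.1) for the cone and the container agree outside an event of probability $Ce^{-cL}$. This adds at most $CL^u\tau^Ae^{-cL}h$, which is negligible. ∎

### B.2. Proof of Corollary 3.2

By Proposition 2.2(2), degeneracy at level $i$ implies $\Omega(t_i^{-Mc_0/2},t_i,(\log t_i)^3)$. Take $M$ with $Mc_0/2\ge C_1+2$, apply Proposition 3.1 with $t_i$ in place of $\tau$, and sum over $i$. This gives part 1.

For part 2, let $\tau$ be a fixed positive power of $1/h$. By Proposition 2.4(1), if $A$ is large then an acceptance in the ball after time $\tau^A$ has probability at most $h^2$. The first assertion follows from $\mathbb EX_h\le\tau^{C_1}h$, since the power can be arbitrarily small.

For the second assertion, use the ladder with top $1/h$. Suppose that $B_L$ is covered and that $y_1,y_2$ are accepted with clearance at most $h$. We show that $\mathcal E$ occurs. Assume it does not, and choose $i$ for which the premise of (2.2) holds at both points.

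A point $y_l$ accepted before $t_i$ gives an $\varepsilon_i$-contact with a wall or with an earlier point. A point $y_l$ accepted later gives an $\varepsilon_i$-critical set of size $u+1\ge3$, by Proposition 2.3. Since $\mathcal E$ fails, the two sets obtained must coincide. If they are contacts, each of $y_1,y_2$ precedes the other. If they are critical sets, Proposition 2.3(1) gives $|y_1-y_2|<1$. Both are impossible.

Hence the probability is at most $h/\tau+e^{-\tau}+h^2$. ∎

### B.3. Proof of Proposition 3.3

*Step 1: regular holes.* For $v\in F$, $0\le\delta\le T^{-3}$ and unit vectors $\sigma=(\sigma_0,\dots,\sigma_j)$, put
$$p_l=v+\delta\iota-(1+\delta)\sigma_l,\qquad p_l^0=v-\sigma_l .$$
At $w=v+\delta\iota$, the walls and the $c_{p_l}$ all equal $\delta$. Their gradients there are the $\mathbf n_i$ and the $\sigma_l$. Call $(v,\delta,\sigma)$ *regular* if the following hold.

- (R1) The $p^0_l$ lie in $K+\iota/T$ and have mutual distances at least $1+1/T$.
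- (R2) All the $p_l$ belong to $S_T$.
- (R3) With $S'=S_T\setminus\{p_0,\dots,p_j\}$, we have $\operatorname{dist}(v,S')\ge1+1/T$, and $\varphi_{S'\cup\{p^0_0,\dots,p_j^0\}}(y)\le-|y-v|/T$ on $B(v,3)$.

For a regular triple, let $H$ be the available part of $B(v,3)$ at time $T$. By (R3), $H\subset B(v,C\delta T)$, and $H$ is cut out of this ball by the walls and the $c_{p_l}$ alone. The hole $H$ stays unchanged until it receives an input point. That point is accepted and removes all of $H$.

Differentiating (R3) at $v$ shows that the convex hull of the $u+1$ gradients contains $B_{1/T}$. Hence the simplex
$$\Sigma=\{y\in K:\langle y-\iota,\sigma_l\rangle\ge-1\text{ for all }l\}$$
lies between $B(\iota,1)$ and $B(\iota,T)$. We also have
$$0\le c_{p_l}(y)-\delta-\langle y-w,\sigma_l\rangle\le|y-w|^2/2 .\tag{B.3}$$

These facts have two consequences. First, $w$ is the unique maximizer of $\varphi_T$ on $H$, so $H$ determines its triple up to the order of $\sigma$. Second, $H-v$ contains $\delta\Sigma$ and lies in the simplex obtained by moving the non-wall facets of $\delta\Sigma$ outward by $C\delta^2T^2$. The larger simplex is a homothetic copy of $\delta\Sigma$ with center in $F$ and ratio at most $1+C\delta T^2$. Therefore
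$$|((H-v)\setminus\delta\Sigma)\cap\{\ell_1\le s\}|\le C\delta T^2\,|\delta\Sigma\cap\{\ell_1\le s\}|,\qquad |\delta\Sigma\cap\{\ell_1\le s\}|\le\frac{us}{\delta}|\delta\Sigma| .\tag{B.4}$$

*Step 2: other acceptances are negligible.* Use the ladder with top $T$. By Corollary 3.2(1) and (2.1), the event $\mathcal E$ and the event that $B_L$ is not covered contribute at most $Cs/\tau$ to $\nu([0,s]^k\times[t,2t])$.

Outside these events, let $y$ be available at time $T$, with $\ell(y)\in[0,s]^k$ and $\pi y\in[0,1]^j$. Apply (2.2) and Proposition 2.3 at a suitable time $t_i$, with $\varepsilon=\varepsilon_i$, to obtain $I$, $w$ and $\delta$. There is no acceptance in $B(y,4)$ during $[t_i,T)$, since it would make $y$ unavailable. Every wall is at most $s+C\varepsilon^2\le\varepsilon$ at $w$, so all walls belong to $I$. Hence $w=v+\delta\iota$ with $v\in F$, and the centers in $I$ have the form $p_l$.

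If $\delta\le T^{-3}$, the triple is regular. Condition (R1) holds because there is no $\varepsilon$-contact. The distance bound in (R3) follows from Proposition 2.3(2). For $|y'-v|\le\varepsilon$, the function in (R3) is at most $-\varepsilon|y'-v|+|y'-v|^2/2$. On the rest of $B(v,3)$ it is at most $-\varepsilon^{10}+C\delta\le-3/T$.

If $\delta>T^{-3}$, then $y$ remains available until time $t$ only if $B(w,\delta)$ receives no input during $[T,t)$. This has conditional probability at most $e^{-c\sqrt t}$.

Thus acceptances outside regular holes contribute at most $Cs/\tau$.

*Step 3: the intensity of regular holes.* By the Mecke and area formulas, regular holes have an intensity $m_T(\delta,\sigma)\,dv\,d\delta\,d\sigma$, where
$$m_T(\delta,\sigma)=\frac{\operatorname{Jac}(\delta,\sigma)\,1_{\rm(R1)}}{(j+1)!}\int_{[0,T]^{j+1}}\mathbb P[\text{(R2), (R3) hold after adding all }(p_l,t'_l)]\,dt' .$$
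Here $\operatorname{Jac}$ is the absolute Jacobian of $(v,\delta,\sigma)\mapsto(p_l)_l$. It is bounded, and Lipschitz in $\delta$.

Replacing $\delta$ by $0$ moves the added points by at most $C\delta$. By (R1), they stay in $K$ and stay mutually separated. The graph that joins points at distance less than $1$ is therefore unchanged, unless an input point before time $T$ lies within $C\delta$ of a unit sphere about some $p_l^0$. The latter event has probability at most $CT\delta$. This graph and the arrival times determine all acceptances, so
$$m_T\le CT^{j+1},\qquad|m_T(\delta,\sigma)-m_T(0,\sigma)|\le CT^{j+2}\delta .\tag{B.5}$$

*Step 4: comparison.* By invariance under translations along $F$, regular holes contribute to $\nu(B\times J)$ the amount
$$\int d\sigma\int_0^{T^{-3}}d\delta\;m_T(\delta,\sigma)\int_J|H\cap\ell^{-1}B|\,e^{-(t'-T)|H|}\,dt'\qquad(J\subset(T,\infty)).$$
Define
$$G_T(B\times J)=\int d\sigma\;m_T(0,\sigma)\int_0^\infty d\delta\int_J|\delta\Sigma\cap\ell^{-1}B|\,e^{-t'|\delta\Sigma|}\,dt' .$$
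A change of variables and the bound $|\Sigma|\ge c$ give (3.1).

Put $\bar\delta=t^{-1/(2u)}\le T^{-(u+3)}$. On $[0,s]^k\times[t,2t]$, the values $\delta>\bar\delta$ contribute at most $Cse^{-c\sqrt t}$ to either measure. For $\delta\le\bar\delta$, the two exponentials differ by at most $C\bar\delta T^2e^{-t|\delta\Sigma|/2}$. By (B.4) and (B.5), the remaining variation distance is at most
$$CT^{j+3}\bar\delta\,\sup_\sigma\int_0^\infty\frac s\delta\,t|\delta\Sigma|\,e^{-t|\delta\Sigma|/2}\,d\delta\le CT^{j+3}\bar\delta s\le \frac{Cs}T .$$
Together with Step 2, this proves (3.2).

Finally, let $k=1$ and $\lambda=w^{1/u}$. Then $G_T(B\times[w,2w])=\lambda^{-1}G_T(\lambda B\times[1,2])$. As $\lambda\to0$, the quantity $\lambda^{-1}|\delta\Sigma\cap\ell^{-1}(\lambda B)|$ tends to $|B|$ times the area of the wall facet of $\delta\Sigma$. The second bound in (B.4) justifies dominated convergence. ∎

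### B.4. Proof of Theorem 3.4

*Step 1: the limit measure.* Put $\|G\|=\sup_{w>0}|G|([0,1]^k\times[w,2w])$. Let $T\le T'\le T^2$, and fix a large $A$. Apply (3.2) to both $T$ and $T'$, with $t=T^A$ and any $s\le T^{-2}$. By scaling,
$$|G_T-G_{T'}|([0,1]^k\times[w,2w])\le CT^{-\gamma_0}\qquad\text{for }w\le T^{A-2u}.$$
For larger $w$, the same bound follows from the tail estimate in (3.1).

Hence $G_T$ converges in this norm to a measure $G$ with the same scaling property, and $\|G-G_T\|\le CT^{-\gamma_0}$. Taking $T$ to be a small power of $w$ gives
$$G([0,1]^k\times[w,2w])\le Cw^{-\gamma}\qquad(w\ge1).\tag{B.6}$$
Taking $T=t^{1/A}$ in (3.2) gives, for a constant $t_*$,
$$|\nu-G|([0,s]^k\times[t,2t])\le Cst^{-\gamma}\qquad(t_*\le t\le s^{-A}).\tag{B.7}$$
For large $A$, times after $s^{-A}$ contribute $o(s)$ to both measures, by Proposition 2.4(1) and (B.6).

*Step 2: convergence for $k\ge2$.* We have $\nu([0,s]^k\times(0,2s^{-1/2}])\le Cs^{3/2}$. Thus (B.7) with $t=s^{-1/2}$ shows that $G([0,1]^k\times[w,2w])\le Cw^\gamma$ for small $w$. With (B.6), this makes $\Gamma=G(\cdot\times(0,\infty))$ finite on bounded sets. Summing (B.7) over dyadic times $t\ge s^{-1/2}$ gives
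$$s^{-1}\nu(sB\times(0,t_s))=G(B\times[s^{u-1/2},t_ss^u))+o(1)\to\Gamma(B).$$

*Step 3: convergence for $k=1$.* Convergence in norm gives $\kappa_T\to\kappa$, and $G(B\times[w,2w])\to\kappa|B|$ as $w\to0$. Summing (B.7) over dyadic times $t\ge t_*$ gives
$$s^{-1}\nu(sB\times(0,t_s))=G(B\times[t_*s^u,t_ss^u))+O(1)=\Big(\frac{u\kappa|B|}{\log2}+o(1)\Big)\log\frac1s .$$

*Step 4: positivity.* Choose a unit vector $w_0$ in the interior of $K$ that is a combination of the $\mathbf n_i$ with positive coefficients. It exists because no hyperplane in $F^\perp$ separates $K\cap F^\perp$ from its dual cone. Let $f_0,\dots,f_j$ be the vertices of a regular simplex inscribed in the unit sphere of $F$, and put $p_l=(f_l+w_0)/\sqrt2$.

These unit vectors have mutual distances greater than $1$. The vectors $\mathbf n_i$ and $-p_l$ positively span $\mathbb R^u$. Hence $\varphi_{\{p_0,\dots,p_j\}}(y)\le-c|y|$ near $0$.

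Extend $\{p_l\}$ to a maximal $1$-separated set $Y$ in the part of the unit sphere that lies in $K$. For $y\in K$ with $0<|y|\le1$, some $p\in Y$ has $\langle y,p\rangle>|y|/2$, and so $|y-p|<1$. Now push the added points slightly outward, and then slightly into the interior of $K$. All mutual distances now exceed $1$, and $\varphi_Y(y)\le-c|y|$ on $B_{1+c}$. These properties persist under small movements of the added points and of the directions of the $p_l$.

Let $\delta=t^{-1/u}$ with $t$ large. With probability at least $c\delta^{j+1}$, the input in $B_3\times(0,1)$ is exactly such a perturbed configuration, with each $|p_l|\in[1+\delta,1+2\delta]$. All its points are accepted. The available part of $B_{1+c}$ then contains $K\cap B_\delta$ and lies in $B_{C\delta}$. With probability at least $c$, the ball $B_{C\delta}$ receives no further input before time $2t$.

By invariance along $F$, it follows that
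$$\nu([0,s]^k\times[t,2t])\ge cs^kt^{1-(j+1)/u}\qquad(s\le c\delta).$$
Let $t\to\infty$ in (B.7) with $w=ts^u$ fixed and small. This gives $G([0,1]^k\times[w,2w])\ge cw^{(k-1)/u}$. Hence $\Gamma\ne0$ for $k\ge2$, and $\kappa>0$ for $k=1$. ∎

## Appendix C. Proofs in Section 4

### C.1. Proof of Proposition 4.1

SDS has the same law as scanning the i.i.d. data in order and keeping every admissible point. Let the data arrive at the times of a Poisson process of rate $1$, continued indefinitely. With probability tending to $1$, the selected set lies between the sets selected by time $z/2$ and by time $\infty$. It suffices to prove the same limit for these two horizons.

*Step 1: cells.* Consider one binding scenario $y^*=y_i$, and drop the index $i$. Put
$$r=2\eta,\qquad\delta=\delta_k,\qquad s=\delta/r,\qquad\Lambda=\log^2(1/r).$$
Normalize the active inequalities $b=(b_1,\dots,b_k)$ so that the $\mathbf n_l=\nabla b_l(y^*)$ are unit vectors. In the local coordinates $b$ and $a=\pi(y-y^*)$, Assumption 2 gives
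$$D=\langle\lambda,b\rangle+\mathcal Q(a)+o(|b|+|a|^2),\tag{C.1}$$
where $\lambda>0$ and $\mathcal Q$ is a positive definite quadratic form. The definition of $\delta_k$ ensures that
$$(\sqrt\delta/r)^j\,\omega(s)\to c_*\in(0,\infty).\tag{C.2}$$

Fix $t>0$. Partition $F$ into cubes $Q$ of side $r$, with centers $a_Q$. Let $I_Q$ indicate that some selected point of the cap $\{D\le t\delta\}$ has $a\in Q$. Only cubes with $|a_Q|\le C\sqrt\delta$ matter, and there are $O(1/\omega(s))$ of them.

*Step 2: coupling with the cone.* Let $y_Q$ be the point of the face with coordinate $a_Q$. Put
$$\zeta=\sqrt\delta\,\Lambda^2,\qquad\tilde y=(y-y_Q)/r+\zeta\iota .$$
For $|\tilde y|\le20\Lambda$, we have $b_l(y)/r=\ell_l(\tilde y)-\zeta+O(\sqrt\delta\Lambda)$. In this window, the rescaled set $\Xi_\alpha$ therefore lies between $K+2\zeta\iota$ and $K$.

Normalize time by the largest arrival rate in the window. The data there are then an independent thinning of the cone input, in which points of $K+2\zeta\iota$ are retained with probability at least $1-\zeta$. The rescaled horizon $t_s$ satisfies $t_ss^u\ge cz\delta^u\to\infty$.

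By Corollary 3.2(2), all points accepted by the cone process in the window are retained, except with probability at most $\zeta^{1-o(1)}$. In that case the accepted set of the cone is consistent for the thinned input. By Proposition 2.4(2), it then agrees with the selected set on $B_{10\Lambda}$, except with probability $Ce^{-c\Lambda}$. Since $\zeta/s=r\Lambda^2/\sqrt\delta\le r^c$, the total failure probability is at most $s^{1+\gamma}$.

*Step 3: one and two cells.* Uniformly over the relevant points of a cell, (C.1) becomes
$$D/\delta=\langle\lambda,\ell(\tilde y)\rangle/s+\mathcal Q(a_Q)/\delta+o(1).$$
Points of the cap have clearance $O(s)$ in the cone. By Corollary 3.2(2), the window contains two of them with probability at most $s^{1+\gamma}$. Put $\Gamma_\lambda=\Gamma\{b:\langle\lambda,b\rangle\le1\}\in(0,\infty)$. Theorem 3.4 now gives, uniformly,
$$\mathbb EI_Q=\omega(s)\big(\Gamma_\lambda(t-\mathcal Q(a_Q)/\delta)_++o(1)\big),$$
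$$\mathbb E[I_QI_{Q'}]\le s^{1+\gamma}\qquad(0<|a_Q-a_{Q'}|\le5r\Lambda).$$
By (C.2) and Riemann summation,
$$\sum_Q\mathbb EI_Q\to c_*\Gamma_\lambda\int_F(t-\mathcal Q(a))_+\,da=c_i\,t^{1+j/2}.$$
The constant $c_i$ does not involve the density.

*Step 4: Poisson approximation.* Recompute each $I_Q$ using only the data with $|\tilde y|\le2\Lambda$. By Proposition 2.4(2), the expected number of indicators that change tends to $0$. Each new indicator is independent of all those outside a neighborhood of $O(\Lambda^j)$ cells.

For such indicators, Theorem 1 of [1] states that
$$\Big|\mathbb P\Big[\sum I_Q=0\Big]-e^{-\sum\mathbb EI_Q}\Big|\le\sum_{Q\sim Q'}\mathbb EI_Q\,\mathbb EI_{Q'}+\sum_{Q\sim Q',\,Q\ne Q'}\mathbb E[I_QI_{Q'}],$$
where $\sim$ denotes neighbors. The right side is $O(\Lambda^j(\omega(s)+s^\gamma))$, which tends to $0$. This proves the limit for one scenario. The recomputed indicators of different scenarios use disjoint sets of data, so the limits are independent. ∎

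### C.2. Proof of Proposition 4.2

Every limit point of $x_S$ is feasible for PECO and has value at most $f(x^*)$. Hence $\xi=x_S-x^*\to0$.

Fix $\epsilon>0$, and let $\mathbf J^+$ be a right inverse of $\mathbf J$. The point $x^*+\mathbf J^+(\Delta-\epsilon|\Delta|\mathbf 1)$ is eventually feasible for DeDA($S$). Near the active pairs this follows from continuity of $\nabla_xg$. Elsewhere, $g(x^*,\cdot)$ is negative and bounded away from $0$. Since $\epsilon$ is arbitrary,
$$\operatorname{gap}(S)\ge\mu^{\rm T}\Delta-o(|\Delta|).\tag{C.3}$$

By (C.1), the point that attains $\Delta_i$ lies within $C\sqrt{\Delta_i}$ of $y_i$. Feasibility of $x_S$ at that point gives
$$g_{l_i}(x_S,y_i)\le\Delta_i+C|\xi|\sqrt{\Delta_i}.\tag{C.4}$$

Write $\bar g(x)=(g_{l_i}(x,y_i))_i$. For large $C'$, the function $f+\mu^{\rm T}\bar g+C'|\bar g|^2$ has zero gradient and positive definite Hessian at $x^*$. Near $x^*$ it is at most $f+C|\bar g_+|$. Consequently
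$$-\operatorname{gap}(S)\ge c|\xi|^2-C|\Delta|-C|\xi||\Delta|^{1/2}\ge-C|\Delta| .$$

Now let $q=n$, and put $v=\Delta-\mathbf J\xi$. By (C.4), every component of $v$ is at least $-o(|\xi|)$. By (C.3), $\mu^{\rm T}v\le o(|\Delta|+|\xi|)$. Since $\mu>0$, it follows that $v=o(|\Delta|+|\xi|)$. Invertibility of $\mathbf J$ gives both expansions. ∎

### C.3. Proof of Theorem 1.2

The hypothesis on $z$ gives $z\eta^u\ge\eta^{-c}$. With probability tending to $1$, every point of $\Xi_\alpha$ is therefore within $\eta$ of a data point, and hence within $3\eta$ of a selected point. Together with the separation, this gives $c\eta^{-u}\le z_\eta\le C\eta^{-u}$.

Parts 1 and 2 now follow from Propositions 4.1 and 4.2, because $\delta_{k'}=o(\delta_k)$ for $k'<k$.

For part 3, (C.1) shows that the cap $\{D_i\le t\}$ has probability of order $t^{(u+k_i)/2}$ for small $t$. An i.i.d. sample whose size has order $\eta^{-u}$ therefore has $\Delta_i\asymp_P\eta^{2u/(u+k_i)}$. With probability tending to $1$, the random subsample lies between two such samples, namely two initial segments of an independent random ordering of the data. Proposition 4.2 completes the proof. ∎

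## References

[1] R. Arratia, L. Goldstein and L. Gordon, *Two moments suffice for Poisson approximations: the Chen–Stein method*, Ann. Probab. 17 (1989), 9–25.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[3] M. C. Campi and S. Garatti, *The exact feasibility of randomized solutions of uncertain convex programs*, SIAM J. Optim. 19 (2008), 1211–1230.

[4] M. Cieśla and R. M. Ziff, *Boundary conditions in random sequential adsorption*, arXiv:1712.09663.

[5] R. Hu and Q. Li, *Optimal operation of power systems with energy storage under uncertainty: a scenario-based method with strategic sampling*, arXiv:2107.10013.

[6] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[7] Q. Li, *Probable event constrained optimization and a data-embedded solution paradigm*, arXiv:2209.01119.

[8] Q. Li, *A data-embedded solution paradigm for nonconvex probable event constrained optimization*, arXiv:2604.18997.

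[9] P. Mohajerin Esfahani, T. Sutter and J. Lygeros, *Performance bounds for the scenario approach and an extension to a class of non-convex programs*, IEEE Trans. Automat. Control 60 (2015), 46–58.

[10] M. D. Penrose, *Random parking, sequential adsorption, and the jamming limit*, Comm. Math. Phys. 218 (2001), 153–176.

[11] Y. Pomeau, *Some asymptotic estimates in the random parking problem*, J. Phys. A 13 (1980), L193–L196.

[12] J. Prochno, C. Schütt and E. M. Werner, *Best and random approximation of a convex body by a polytope*, arXiv:2111.07306.

[13] T. Schreiber, M. D. Penrose and J. E. Yukich, *Gaussian limits for multidimensional random sequential packing at saturation*, Comm. Math. Phys. 272 (2007), 167–183.

[14] G. Still, *Discretization in semi-infinite programming: the rate of convergence*, Math. Program. 91 (2001), 53–69.

[15] R. H. Swendsen, *Dynamics of random sequential adsorption*, Phys. Rev. A 24 (1981), 504–508.

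[16] Z. Wang and R. M. Jungers, *Probabilistic guarantees on the objective value for the scenario approach via sensitivity analysis*, arXiv:2204.08733.

[17] F. Wegner, *Bounds on the density of states in disordered systems*, Z. Phys. B 44 (1981), 9–15.

[18] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.
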